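# THE DEGREE THAT OPTICAL FEATURES NEED TO MATCH THE GRAPHLET KERNEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An optical processing unit can replace the isomorphism test of the graphlet kernel by a random map that is quadratic in the sampled adjacency matrix. We ask what degree a polynomial map needs if its mean under uniform sampling is to separate all graphs that the $k$-graphlet kernel separates. For graphs with $v$ nodes and $\log k\ll\log v$, the answer is $(1+o(1))\min\{k\log_2v,\,k^2/2\}$ as $k\to\infty$. For graphs with $M$ edges and $\log\log M\ll\log(M/k)\ll k$, it is $(1+o(1))k\log_2(M/k)$. The lower bounds are explicit and hold even if the map is given larger graphlets. For $\log k\ll\log v\ll k$, we also construct two graphs that a single $k$-graphlet tells apart with high probability, although their mean embeddings are exactly equal up to degree $(\frac12-o(1))k\log_2v$.

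*Index Terms*— Optical random features, Graph kernels, Lower bounds

## 1. INTRODUCTION

A large graph is often described by the small subgraphs it contains. The graphlet kernel [2] records the frequency of each $k$-node subgraph, which requires isomorphism tests. The algorithm GSA-$\varphi$ of [1] avoids these tests by averaging a map $\varphi$ over sampled adjacency matrices. Its fastest version evaluates $\varphi$ on an optical processing unit (OPU), in a time that does not depend on $k$. In this paper graphs are simple, $\log$ is in base 2, and $a\ll b$ means $a=o(b)$.

### 1.1. Graph separation

As the number of samples grows, the output of GSA-$\varphi$ tends to the mean of $\varphi$. Two graphs with the same mean cannot be classified differently in this limit, however many features are used.

The optical map has degree two. Natural ways to strengthen it are to enlarge the graphlets, to raise the intensities to a power, or to chain several OPUs. All of them give polynomial maps. We determine how far they must be pushed before no pair of graphs separated by the graphlet kernel is lost.

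### 1.2. Related work

Invariant polynomials of an adjacency matrix are combinations of subgraph counts [4], and their degree has been used to grade graph neural networks [5]. Block models that agree on all patterns of bounded maximum degree appear in [6].

The closest lower bound comes from the construction of Cai, Fürer and Immerman (CFI) [7], whose homomorphism counts were analyzed by Roberson [8]. It replaces a node of degree $\Delta$ by $2^{\Delta-1}$ nodes. In our problem this gives about $\frac12k\log(v/k)$ for $v$ nodes and $\frac14k\log(M/k)$ for $M$ edges.

We keep Roberson's linear-algebraic analysis, but store most edges at one endpoint only, as in Moon's universal graphs [9]. Our second construction uses a random Tanner code [10]. Distributions with equal low-order marginals that can nevertheless be told apart are studied in [11], and graphs built from random parity constraints in [12].

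The upper bounds start from the counting arguments of Lovász [13] and Müller [14]. Pyber [15] combined these with spanning paths. Our spanning tree argument is related to Win's theorem [16] and proceeds in rounds, like Borůvka's algorithm.

**Contribution:** for polynomial maps and worst-case graphs, in the ranges stated in the abstract, we give:

- the required degree, with its leading constant, in terms of the number of nodes;
- a lower bound of half that size for graphs that a single graphlet tells apart;
- the required degree, with its leading constant, in terms of the number of edges.

## 2. BACKGROUND

### 2.1. Graphlet kernel and graph sampling

*Uniform sampling* draws $k$ distinct nodes of $G$ and returns their adjacency matrix $\mathbf A$, with the nodes in the random order of drawing. The law of the isomorphism class of $\mathbf A$ is the *$k$-spectrum* of $G$, the representation used by the graphlet kernel. The $k$-spectrum and the law of $\mathbf A$ determine each other.

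A *$q$-step walk* starts at a uniform node and makes $q$ simple random walk steps, staying put if that node is isolated. It returns the adjacency matrix of the visited nodes in order of first visit, padded with zeros.

For either sampler, the *mean embedding* of $G$ is $\mathbb E\,\varphi(\mathbf A)$. We say that $\varphi$ *separates* two graphs if their mean embeddings differ.

### 2.2. Polynomial features

A map $\varphi$ has degree at most $D$ if each coordinate is a polynomial of degree at most $D$ in the entries of $\mathbf A$. The optical map [3] is $|\mathbf W\mathbf a+\mathbf b|^2$, where $\mathbf a$ is $\mathbf A$ flattened and $\mathbf W$ is complex Gaussian.

Let $\hom(F,G)$ and $\operatorname{inj}(F,G)$ count homomorphisms and injective homomorphisms. If $F$ has node set $\{1,\dots,k\}$ and $G$ has $v$ nodes, uniform sampling gives

$$\mathbb E\prod_{ij\in E(F)}\mathbf A_{ij}=\frac{\operatorname{inj}(F,G)}{v(v-1)\cdots(v-k+1)}.\tag{1}$$

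So degree $D$ suffices to separate two $v$-node graphs exactly when some $F$ with at most $k$ nodes and at most $D$ edges has different injective counts in them. We also use

$$\hom(F,G)=\sum_\theta\operatorname{inj}(F/\theta,G),\tag{2}$$

where $\theta$ runs over the partitions of $V(F)$ into independent sets.

## 3. METHOD

### 3.1. Proposed construction

Take a base graph $B$. Give each node $u$ a finite vector space $V_u$ over $\mathbb F_2$, and a linear form $\lambda_{u,e}$ on $V_u$ for each incident edge $e$. For $\tau\in\mathbb F_2^{E(B)}$, the graph $G_\tau$ has nodes $(u,x)$ with $x\in V_u$, and

$$(u,x)\sim(w,y)\iff e=uw\in E(B)\ \text{ and }\ \lambda_{u,e}(x)+\lambda_{w,e}(y)=\tau_e .$$

We pad $G_\tau$ with isolated nodes by adding isolated base nodes with $V_u=\{0\}$.

Call $Z\subseteq E(B)$ *balanced* if $\sum_{e\in Z,\,e\ni u}\lambda_{u,e}=0$ at every node $u$.

**Lemma 1.** *Suppose every nonempty balanced set has at least $d$ edges. Under uniform sampling with any graphlet size, no map of degree less than $d$ separates $G_0$ from $G_\tau$. If all the forms are nonzero, the same holds for $q$-step walks and degree less than $d-q$.*

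*Proof.* Fix a graph $F$ with fewer than $d$ edges and a homomorphism $\psi:F\to B$. The homomorphisms $F\to G_\tau$ that project to $\psi$ are the solutions of a linear system with one equation per edge of $F$. Only its right-hand side depends on $\tau$.

Suppose the left-hand sides of a set $Y$ of equations sum to zero. Let $Z$ consist of the edges of $B$ with an odd number of preimages in $Y$. Summing over the nodes in $\psi^{-1}(u)$ shows that $Z$ is balanced. Since $|Z|<d$, it is empty, so the right-hand sides in $Y$ also sum to zero.

The system is therefore solvable, and its number of solutions does not depend on $\tau$. Identifying nodes with the same image under $\psi$ does not increase the number of edges. By Möbius inversion, the number of injective solutions does not depend on $\tau$ either. Summing over $\psi$ and using (1) proves the first claim.

If all forms are nonzero, $(u,x)$ has degree $\sum_{w\sim u}|V_w|/2$. The probability of a walk then depends only on its projection to $B$. Fix this projection and the pattern of repeated nodes. The walks on which a given monomial equals 1 correspond to injective homomorphisms of the graph formed by the edges of the walk and of the monomial. This graph has fewer than $d$ edges, so the count above applies. □

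### 3.2. Choice of the forms

The next lemma makes the whole base graph the only nonempty balanced set.

**Lemma 2.** *Let $B$ have minimum degree at least 2. Let each node $u$ store a set $E_u$ of incident edges, with $|E_u|\ne1$. Suppose that $\emptyset$ and $E(B)$ are the only edge sets containing all or none of each $E_u$.*

*Then there are forms with $\dim V_u=\max\{|E_u|-1,0\}$ for which $E(B)$ is the only nonempty balanced set. With at most two more dimensions per node, all the forms can be taken nonzero. In both cases, $\hom(B,G_\tau)<\hom(B,G_0)$ when $\tau$ has exactly one nonzero entry.*

*Proof.* Let $V_u$ be the space of even-weight vectors in $\mathbb F_2^{E_u}$. Put $\lambda_{u,e}(x)=x_e$ for $e\in E_u$, and $\lambda_{u,e}=0$ otherwise. A sum of distinct coordinates vanishes on $V_u$ exactly when it uses all of them or none. This proves the first claim.

To make the forms nonzero, consider the edges at $u$ outside $E_u$. If there is exactly one, add it to $E_u$. If there are more, append two coordinates $y_1,y_2$ to $V_u$ and give these edges nonzero forms with sum zero. Pairs $(y_1,y_1)$ and at most one triple $(y_1,y_2,y_1+y_2)$ suffice. The balanced sets are unchanged.

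Finally, for each $\psi:B\to B$, the system for $G_\tau$ has no more solutions than the homogeneous system for $G_0$. When $\psi$ is the identity it has none, because its equations sum to $0=1$. □

### 3.3. Degree needed by GSA-$\varphi$

Let $D(k,v)$ be the least degree that suffices, under uniform sampling of $k$ nodes, to separate any two $v$-node graphs with different $k$-spectra.

**Theorem 1.** *Let $r$ be an integer with $1\le r\le(k-1)/2$, and let $v\ge k2^r$. There are two $v$-node graphs with different $k$-spectra that no map of degree less than $kr$ separates, under uniform sampling with any graphlet size. If $v\ge4k2^r$, they can be chosen so that this also holds for $q$-step walks and degree less than $kr-q$. Moreover, for $k\ge3$ and $v\ge2k$,*

$$k\min\Big\{\Big\lfloor\log\frac vk\Big\rfloor,\Big\lfloor\frac{k-1}2\Big\rfloor\Big\}\le D(k,v)\le\min\Big\{k\log v+1,\binom k2\Big\}.$$

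The two sides are asymptotically equal when $k\to\infty$ and $\log k\ll\log v$.

The spectra in Theorem 1 may be very close, so one could hope that low degree suffices whenever the graphlet kernel sees a large difference. The next theorem rules this out.

**Theorem 2.** *For each $\delta>0$ there is a constant $C$ with the following property. If $k\ge2$ and $C\log k\le\log v\le k/C$, there are $v$-node graphs $G,G'$ such that:*

1. *with probability at least $1-\delta$, a uniform $k$-graphlet of $G'$ is not isomorphic to any induced subgraph of $G$;*
2. *no map of degree at most $(\frac12-\delta)k\log v$ separates $G$ from $G'$, under uniform sampling with any graphlet size.*

On this pair, a linear classifier on the graphlet histogram has error at most $\delta$ with one sample. It only needs to put weight 1 on the graphlets absent from $G$.

For sparse graphs, the number of edges is the relevant size. Define $D^{\mathrm e}(k,M)$ like $D(k,v)$, but over pairs of graphs with equally many nodes (at least $k$) and at most $M$ edges each.

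**Theorem 3.** *Let $k\ge2$, $M\ge2k$ and $\rho=\log(M/k)$. For an absolute constant $C$,*

$$k\rho-C(k\sqrt\rho+\rho^2)\le D^{\mathrm e}(k,M)\le k\big(\rho+\log\log(2M)+10\big).$$

*The lower bound holds under uniform sampling with any graphlet size.*

| Pairs of graphs | From CFI | Lower bound here | Upper bound |
|---|---|---|---|
| $v$ nodes | $\frac12k\log v$ | $k\log v$ | $k\log v$ |
| $v$ nodes, one graphlet suffices | – | $\frac12k\log v$ | $k\log v$ |
| $M$ edges | $\frac14k\rho$ | $k\rho$ | $k\rho$ |

**Table 1.** Leading terms of the degree. The first two rows assume $\log k\ll\log v\ll k$, and the last assumes $\log\log M\ll\rho\ll k$.

### 3.4. Consequences for optical random features

The squared MMD in [1] is the average, over a random feature, of the squared difference of its two means. It is exactly zero on our pairs whenever the features have degree below the stated bounds. A chain of $j$ OPUs has degree at most $2^j$, so it needs $j\ge\log D(k,v)$ to match the graphlet kernel.

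Conversely, powers of the intensity attain the threshold. Let $p$ be an integer with $2p\ge D(k,v)$, and take two $v$-node graphs with different $k$-spectra. The difference of the two means of $|\mathbf w^T\mathbf a+b|^{2p}$ is a polynomial in the real and imaginary parts of $(\mathbf w,b)$. On real arguments, its coefficients are positive multiples of the moment differences of order at most $2p$. It is therefore not the zero polynomial, and a single feature with independent Gaussian weights and bias separates the pair almost surely.

### 3.5. Proof of Theorem 1

**Step 1: lower bound.** Let $B$ have node set $\mathbb Z_k$, with $u$ joined to $u+1,\dots,u+r$. It has $kr$ edges. Node $u$ stores these $r$ edges and the edge to $u-1$. The sets $E_u$ cover $E(B)$, and consecutive ones intersect, so Lemma 2 applies.

This gives $G_0$ and $G_\tau$ with $k2^r$ nodes, or at most $4k2^r$ nodes if the forms are nonzero. Pad both to $v$ nodes. Their homomorphism counts from $B$ differ, so their $k$-spectra differ by (1) and (2). Lemma 1 applies with $d=kr$.

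**Step 2: upper bound.** If two $k$-spectra differ, the difference of the two laws of $\mathbf A$ is a nonzero function supported on at most $2v^k$ matrices. Choose an entry that is not constant on the support, and keep only the matrices that take its rarer value.

After at most $\min\{k\log v+1,\binom k2\}$ such steps, one matrix remains. The product of the corresponding factors $\mathbf A_{ij}$ or $1-\mathbf A_{ij}$ separates the graphs. □

### 3.6. Proof of Theorem 2

Fix $0<\varepsilon\le1/10$. Here $o(1)$ refers to $C\to\infty$ with $\varepsilon$ fixed, which forces $k\to\infty$. Set

$$r=\lfloor\log(v/k^3)\rfloor,\qquad t=\lfloor\varepsilon^2r\rfloor,\qquad h=\lfloor(1-4\varepsilon)\varepsilon^2k\rfloor .$$

Then $r=(1-o(1))\log v$. For large $C$ we also have $\log h\le r$ and $r+t\le h$.

**Step 1: a random base graph.** There is a binary linear code of length $r+t$, dimension $t$ and minimum weight at least $(\frac12-\varepsilon)r$. Indeed, by Hoeffding's inequality a random generator matrix fails with probability at most $2^t\exp(-2\varepsilon^2r)<1$.

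Regard the columns of a parity-check matrix as forms $\lambda_1,\dots,\lambda_{r+t}$ on $\mathbb F_2^r$. Exactly $2^t$ subfamilies sum to zero, and each nonempty one has at least $(\frac12-\varepsilon)r\ge r/3$ members.

The base graph has $h$ *hubs* with space $\mathbb F_2^{r+g}$, where $g\ge0$ is chosen so that $\varepsilon v\le h2^{r+g}<2\varepsilon v$. It also has $K$ *owners* with space $\mathbb F_2^r$, as many as fit within $v$ nodes. Thus $K<2k^3$, and fewer than $v/k^3$ isolated nodes are needed for padding.

Independently, join each owner to a uniformly random sequence of $r+t$ distinct hubs. Its $i$-th edge carries $\lambda_i$ at the owner. At the hub, the edge carries an independent uniform form in the first $r$ coordinates, possibly zero. Choose $\tau$ uniformly, and set $G=G_0$ and $G'=G_\tau$.

**Step 2: balanced sets are large.** Put $t'=t+\log K=(1+o(1))\varepsilon^2r$, and let $1\le j\le(1-6\varepsilon)k$. There are at most $2^{jt'}$ ways to choose $j$ owners and a nonempty zero-sum subfamily at each.

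Fix one such choice, and let $U$ be the number of hubs that its edges meet. Given the endpoints, these edges are balanced with probability $2^{-rU}$.

Let $u=j(t'+2)/r$. For large $C$ we have $u\le(1-\varepsilon)h$ and $\varepsilon r/3\ge2(t'+2)$. A union bound over sets of $\lfloor u\rfloor$ hubs gives

$$\Pr(U<u)\le h^u(1-\varepsilon)^{jr/3}\le2^{j(t'+2)}\,2^{-\varepsilon jr/3}\le2^{-j(t'+2)} .$$

Hence $\mathbb E\,2^{-rU}\le2\cdot2^{-j(t'+2)}$. Summing over $j$, the expected number of such balanced sets is at most $\sum_{j\ge1}2\cdot4^{-j}=2/3$.

So with probability at least $1/3$, every nonempty balanced set meets more than $(1-6\varepsilon)k$ owners. Its size then exceeds

$$(1-6\varepsilon)(\tfrac12-\varepsilon)kr.\tag{3}$$

**Step 3: one graphlet suffices.** Draw $k$ nodes independently of the construction, and let $J$ be the number of owners they hit. Two draws fall in the same owner with probability at most $1/k$. The owners hold at least a fraction $1-2\varepsilon-k^{-3}$ of the nodes. By Chebyshev's inequality, $J\ge(1-3\varepsilon)k$ with probability $1-o(1)$. In that case $h\le(\varepsilon^2-\varepsilon^3)J$.

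Each hub holds at least a fraction $1/(\varepsilon k)$ of the nodes, so it is missed with probability at most $\exp(-1/\varepsilon)$. Consider the base edges at the $J$ owners. By Markov's inequality, at most a fraction $\varepsilon^4$ of them lead to missed hubs, except with probability $\varepsilon^{-4}\exp(-1/\varepsilon)$.

Suppose both events hold, and keep one sampled node from each owner or hub that was hit. The kept nodes number at most $J+h$, and they lie above at least $J(r+t)(1-\varepsilon^4)$ base edges. Given everything except $\tau$, their adjacencies in $G'$ along these edges are independent uniform bits.

The graph $G$ does not depend on $\tau$ and has at most $v^{J+h}$ tuples of that length. So the probability that the kept subgraph occurs as an induced subgraph of $G$ is at most

$$v^{J+h}\,2^{-J(r+t)(1-\varepsilon^4)}\le2^{-Jr(\varepsilon^3-\varepsilon^4-\varepsilon^6-o(1))}=o(1).$$

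Averaged over the construction, the sampled graphlet thus occurs in $G$ with probability at most $\eta=\varepsilon^{-4}\exp(-1/\varepsilon)+o(1)$. By Markov's inequality, with probability at least $3/4$ the construction makes this probability at most $4\eta$.

Since $3/4+1/3>1$, some construction has this property and also satisfies (3). Choose $\varepsilon$ small and then $C$ large, and apply Lemma 1. □

### 3.7. Proof of Theorem 3

Step 1 proves the lower bound. Steps 2–5 prove the upper bound by studying a smallest distinguishing pattern with as much symmetry as possible.

**Step 1: lower bound.** We may assume $100\le\rho\le k/10$, since otherwise the bound is nonpositive for $C\ge10$. Set

$$c=\lceil\sqrt\rho\rceil,\qquad r=\lfloor\rho\rfloor-c-1,\qquad b=\Big\lfloor\frac{k-r-1}{c+1}\Big\rfloor .$$

The base graph has owners $0,\dots,bc$, and $r$ hubs joined to every owner. It also has $b$ connectors, the $j$-th joined to owners $(j-1)c,\dots,jc$. This makes at most $k$ nodes. Owners and connectors store all their edges, and hubs store none.

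Lemma 2 applies, with dimension at most $r+1$ at owners, $c$ at connectors and $0$ at hubs. A base edge $uw$ yields $|V_u||V_w|/2$ edges. As $r\le c^2\le2^c$, each of the two graphs has at most $k2^r(r+2^c)\le M$ edges.

Pad them to at least $k$ nodes. Their $k$-spectra differ by (1) and (2), and Lemma 1 applies with

$$d=|E(B)|\ge bcr=k\rho-O(k\sqrt\rho+\rho^2).$$

**Step 2: an extremal pattern.** Let $G,G'$ have different $k$-spectra. Some pattern with at most $k$ nodes, none of them isolated, has different injective counts in them. This remains true after deleting equally many isolated nodes from both graphs. We may therefore assume that each has $v$ nodes, with $2\le v\le2M$.

Put $\Delta(F)=\hom(F,G)-\hom(F,G')$. Among the graphs with $\Delta(F)\ne0$, choose $F$ with the fewest nodes, then the fewest edges, and then the *most automorphisms*. Let it have $n+1$ nodes, so that $2\le n+1\le k$.

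The graph $F$ is connected, since $\hom$ is multiplicative over components. By (2) and minimality, $\Delta$ equals the difference of injective counts on all graphs with at most $n+1$ nodes. In particular, $n+1\le v$ and $|\Delta(F)|\ge|\operatorname{Aut}F|$. By (1), it suffices to bound $|E(F)|$.

Let $T$ be a spanning tree of $F$. For $E(T)\subseteq S\subseteq E(F)$, count the injections of $V(F)$ that send the edges in $S$ to edges and the other edges of $F$ to non-edges. By inclusion–exclusion and minimality, the counts in $G$ and $G'$ differ by $\pm\Delta(F)$. Summing over $S$ gives

$$2^{|E(F)|-n}\,|\operatorname{Aut}F|\le\operatorname{inj}(T,G)+\operatorname{inj}(T,G')\le2\binom Mn|\operatorname{Aut}T|.\tag{4}$$

**Step 3: few types of components.** Let $P\subseteq V(F)$ be nonempty. Two components of $F-P$ have the same *type* if some isomorphism between them preserves adjacency to each node of $P$. We claim that the number $t$ of types is less than $11\ell$, where $\ell=|P|\log v\ge1$.

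Let type $i$ occur $r_i$ times and have $a_i$ automorphisms preserving adjacency to $P$. For $x\in\{0,1,2\}^t$, let $F_x$ consist of $F[P]$ with $x_ir_i$ components of each type $i$ attached. Thus $F_{\mathbf 1}=F$. Splitting homomorphisms according to their restriction to $P$ gives

$$\Delta(F_x)=\sum_{j=1}^N\sigma_j\prod_i z_{ji}^{x_i},\qquad N\le2^{\ell+1},$$

where the signs $\sigma_j$ and the numbers $z_{ji}$ do not depend on $x$, and $0^0=1$.

The number of automorphisms of $F_x$ fixing $P$ pointwise has logarithm $\sum_ig_i(x_i)$, where $g_i(y)=\log\big(a_i^{yr_i}(yr_i)!\big)$. Put $w_i=g_i(2)/2$. For $y\in\{-1,0,1\}$,

$$g_i(1+y)-g_i(1)=yw_i+\frac{|y|}2\log\binom{2r_i}{r_i}\ge yw_i+\frac{|y|}2.\tag{5}$$

Suppose $t\ge11\ell$. Take a maximal subset of $\{0,1\}^t$ with pairwise Hamming distances greater than $t/4$. By the entropy bound on Hamming balls, it has at least $2^{0.188t}>N$ elements. The vectors $(\prod_iz_{ji}^{x_i})_{j\le N}$ indexed by these elements therefore satisfy a nontrivial linear relation, with coefficients $\alpha_x$.

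Among the $x$ with $\alpha_x\ne0$, choose $x^*$ to maximize the number of nodes of $F_x$, then its number of edges, and then $-\sum_ix_iw_i$. Multiply the $j$-th coordinate of the relation by $\sigma_j\prod_iz_{ji}^{1-x_i^*}$ and sum over $j$:

$$\sum_x\alpha_x\,\Delta(F_{\mathbf 1-x^*+x})=0 .$$

The term $x=x^*$ is nonzero, so some other term is nonzero too. Let $F'=F_{\mathbf 1-x^*+x}$ be its graph.

The choice of $x^*$ and the minimality of $F$ force $F'$ to have as many nodes as $F$, and then as many edges. Hence $\sum_i(x_i-x_i^*)w_i\ge0$. By (5), the pointwise stabilizer of $P$ is larger in $F'$ than in $F$, by a factor exceeding $2^{t/8}>v^{|P|}$.

That stabilizer has index at most $v^{|P|}$ in $\operatorname{Aut}F$. So $|\operatorname{Aut}F'|>|\operatorname{Aut}F|$, contradicting the choice of $F$. This proves the claim.

**Step 4: a spanning tree with few extra symmetries.** Put $L=\lceil11\log v\rceil$. We construct $T$ with

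$$|\operatorname{Aut}T|\le(8L)^n|\operatorname{Aut}F|.\tag{6}$$

Start with singleton clusters. While more than one cluster remains, perform the following round. Take a maximal matching between clusters that are adjacent in $F$, and add one edge to $T$ for each matched pair.

The unmatched clusters are the components left when the matched ones are deleted. Group them by type. By Step 3, any family of these types whose neighbors form a set $P$ has at most $L|P|$ members. Hall's theorem thus assigns each type to one of its neighboring nodes, with at most $L$ types per node. Attach each unmatched cluster by one edge to the node assigned to its type. The components of the current forest are the new clusters.

Each round at least halves the number of clusters. Label each edge of $T$ by its round and by whether it was a matching edge. At most $n/2^{i-1}$ edges have round at least $i$, so the rounds sum to at most $2n$. There are at most $\binom{2n}n2^n\le8^n$ labellings with this property. Hence the label-preserving automorphisms have index at most $8^n$ in $\operatorname{Aut}T$.

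For a cluster $Q$, let $\alpha(Q)$ count the label-preserving automorphisms of $T[Q]$. Let $\beta(Q)$ count the automorphisms of $F$ that fix every node outside $Q$. Suppose $Q$ is formed from $Q_1,\dots,Q_j$, with $c_u$ clusters attached to node $u$, and $m_i$ attached clusters of type $i$. Then

$$\alpha(Q)\le2\prod_uc_u!\,\prod_{f=1}^j\alpha(Q_f),\qquad\beta(Q)\ge\prod_im_i!\,\prod_{f=1}^j\beta(Q_f).$$

The first inequality holds because a label-preserving automorphism permutes the old clusters and preserves the last matching edge. Once its action on the two matched clusters is fixed, it can only permute clusters attached to the same node and act within them.

The second holds because automorphisms of $F$ permute the attached clusters of each type freely. Those that preserve every old cluster include the product of the groups counted by the $\beta(Q_f)$.

At most $L$ types are attached to each node, and $\sum_uc_u=j-2$. The multinomial theorem then gives $\prod_uc_u!\le L^{j-2}\prod_im_i!$. Since $L\ge2$, induction yields $\alpha(Q)\le L^{|Q|-1}\beta(Q)$. Taking $Q=V(F)$ proves (6).

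**Step 5: conclusion.** Insert (6) and $\binom Mn\le(3M/n)^n$ into (4). With $\Lambda=48LM$, this gives

$$|E(F)|\le1+n\log(\Lambda/n)\le k\log(\Lambda/k).$$

The second inequality holds because $n\le k-1$ and $x\log(\Lambda/x)$ has derivative at least 1 on $(0,k]$. Finally, $\Lambda\le2^{10}M\log(2M)$. □

## 4. EXAMPLES

We apply the results at the sizes used in the experiments of [1]. The values below are exact and involve no simulation.

### 4.1. A single OPU

Apart from isolated nodes, a pattern with one or two edges is an edge, a two-edge path or two disjoint edges. By (1), the mean optical embedding under uniform sampling depends on the graph only through its number of nodes, its number of edges and its sum of squared degrees. Two regular graphs of equal size and degree therefore have the same mean embedding for every $k$.

### 4.2. Graphlets with five and seven nodes

Theorem 1 gives $D(5,v)=10$ for $v\ge20$ and $D(7,v)=21$ for $v\ge56$. On 60-node graphs, the full degree $\binom k2$ is thus already necessary for both sizes. For $k=7$, even a chain of four OPUs falls short. The CFI pair over $K_7$ needs 224 nodes to give the same bound.

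## 5. CONCLUSION

We determined the degree at which polynomial features recover the separating power of the graphlet kernel. In the ranges of Table 1, it is asymptotically $k\log v$ for $v$ nodes and $k\log(M/k)$ for $M$ edges. Larger graphlets do not lower these leading terms. Restricting to pairs that one graphlet tells apart lowers the first by at most a factor of two.

These are worst-case statements about mean embeddings. They do not cover non-polynomial maps, such as cosine features or a saturating camera, or classifiers that exploit finite-sample fluctuations. Two gaps remain open: the factor of two between Theorem 2 and the upper bound, and the additive $k\log k$ in Theorem 1, which matters when $v$ is polynomial in $k$.

## 6. REFERENCES

[1] "Fast graph classifier based on optical random features," manuscript. See also H. Ghanem, N. Keriven, and N. Tremblay, "Fast graph kernel with optical random features," arXiv:2010.08270, 2020.

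[2] N. Shervashidze, S. V. N. Vishwanathan, T. Petri, K. Mehlhorn, and K. Borgwardt, "Efficient graphlet kernels for large graph comparison," in *AISTATS*, 2009.

[3] A. Saade et al., "Random projections through multiple optical scattering: Approximating kernels at the speed of light," in *ICASSP*, 2016.

[4] L. Lovász, *Large Networks and Graph Limits*, AMS, 2012.

[5] O. Puny, D. Lim, B. Kiani, H. Maron, and Y. Lipman, "Equivariant polynomials for graph neural networks," in *ICML*, 2023.

[6] S. H. Dharmawan and P. Chin, "Bounded-order non-identifiability in latent structure block models: The fiber in closed form," arXiv:2611.23547, 2026.

[7] J.-Y. Cai, M. Fürer, and N. Immerman, "An optimal lower bound on the number of variables for graph identification," *Combinatorica*, vol. 12, 1992.

[8] D. E. Roberson, "Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree," arXiv:2206.10321, 2022.

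[9] J. W. Moon, "On minimal $n$-universal graphs," *Proc. Glasgow Math. Assoc.*, vol. 7, 1965.

[10] R. M. Tanner, "A recursive approach to low complexity codes," *IEEE Trans. Inform. Theory*, vol. 27, 1981.

[11] A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson, "Bounded indistinguishability and the complexity of recovering secrets," in *CRYPTO*, 2016.

[12] R. O'Donnell, J. Wright, C. Wu, and Y. Zhou, "Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs," in *SODA*, 2014.

[13] L. Lovász, "A note on the line reconstruction problem," *J. Combin. Theory Ser. B*, vol. 13, 1972.

[14] V. Müller, "The edge reconstruction hypothesis is true for graphs with more than $n\log_2n$ edges," *J. Combin. Theory Ser. B*, vol. 22, 1977.

[15] L. Pyber, "The edge-reconstruction of Hamiltonian graphs," *J. Graph Theory*, vol. 14, 1990.

[16] S. Win, "On a connection between the existence of $k$-trees and the toughness of a graph," *Graphs Combin.*, vol. 5, 1989.
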